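# Compressive Phase Retrieval from Fourier Measurements Without a Reference Pixel: A Low-Degree Barrier and Order-Optimal Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether all $k$-sparse signals in $\mathbb C^N$ can be recovered efficiently from few masked Fourier intensities when no entry is known to be nonzero. Suppose first that the frequencies are independent and uniform, and that the data are noiseless. With $\operatorname{polylog}N$ suitable masks, $k\operatorname{polylog}N$ frequencies determine every signal, and $k^2\operatorname{polylog}N$ allow recovery in polynomial time. We prove that the square is forced in the low-degree polynomial model. For $N\ge16k^6$ and *any* $R$ masks fixed in advance, polynomials of degree $D$ cannot separate a suitable random $k$-sparse signal from Gaussian speckle using fewer than $ck^2/(RD)^{16}$ frequencies. The barrier disappears if the frequencies lie along short random walks. For fixed $\varepsilon>0$, we construct $O((k\log N)^\varepsilon\log N)$ masks and $O(k\log(eN/k))$ readings from which an FFT-based algorithm recovers all $k$-sparse signals, with a stability constant independent of $k$ and $N$.

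## 1. Introduction

In a basic experiment of Fourier optics, a field $x\in\mathbb C^N$ passes through a mask and a lens, and a detector records intensities at selected frequencies. If $x$ is $k$-sparse, one hopes to recover it quickly from few masks and about $k\log N$ readings. Yapar, Pohl and Boche [1] gave such a scheme with four masks and random frequencies. It needs $x[1]\ne0$, because this pixel supplies a phase reference at every frequency. The present paper studies what is possible without that promise.

If arbitrary measurement vectors are allowed, efficient recovery from nearly $k$ intensities is well understood [2, 3, 4]. A direct optical implementation of these designs takes one mask per reading. PhaseCode [5] has a Fourier version, but its guarantee is not uniform over signals. The scheme of [6] measures differences of Fourier samples along the edges of an expander, and realizing it takes separate masks for each frequency difference. Logarithmically many masks suffice when all $N$ frequencies are read, see [7, 8] for a fixed signal and [9] for all signals. Stability of the polarization method of [9] was posed as an open question in [2].

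For Gaussian measurement vectors, efficient algorithms appear to need $k^2$ readings. The evidence comes from semidefinite relaxations [10], reductions [11] and low-degree polynomials [12]. These results do not cover the optical setup. There, a frequency carries only $\log_2N$ random bits, and the masks can be designed to help the algorithm.

We obtain three results.

* **A barrier for all masks (Theorem 1).** Let $N\ge16k^6$, and draw the frequencies independently after $R$ masks have been fixed. Below $ck^2/(RD)^{16}$ frequencies, polynomials of degree $D$ fail at a testing problem that any decoder for all $k$-sparse signals would solve. This is a theorem about a restricted model of computation, and it does not exclude all efficient algorithms.
* **Optimal sampling with dependent frequencies (Theorem 2).** With $O((k\log N)^\varepsilon\log N)$ masks, the optimal order of $k\log(eN/k)$ readings gives fast recovery of all $k$-sparse signals, robust to noise and to approximate sparsity. All constants depend only on $\varepsilon$.
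* **The gap is exactly quadratic, up to logarithms (Theorem 3).** For suitable $\operatorname{polylog}N$ masks and noiseless data, $k\operatorname{polylog}N$ independent frequencies give uniqueness, and $k^2\operatorname{polylog}N$ give an efficient algorithm.

Theorem 2 uses several known ideas. Polarization on a pruned expander is from [14, 2], spectral synchronization from [15], and masks modulated by a small-bias set from [9]. Lemma 1 adapts the level-by-level concentration argument of Cherapanamjeri and Nelson [16]. The final iteration is a variant of that of Foucart and Lecué [17].

## 2. Signal Model and Notations

**Notations.** Pixels $n$ and frequencies $l$ belong to $\mathbb Z_N$, with $N\ge3$. Put $\chi_l[n]=e^{-2\pi i ln/N}$ and $\mathcal Fx[l]=\sum_n\chi_l[n]x[n]$. We write $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean norm, and $\mathbb T$ for the unit circle. Let $\operatorname{sgn}w=w/|w|$, with $\operatorname{sgn}0=1$, and
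$$\operatorname{dist}(x,x')=\min_{c\in\mathbb T}\|x-cx'\|,\qquad \sigma_k(x)=\min_{z\ k\text{-sparse}}\|x-z\|_1 .$$
Unspecified constants in estimates are absolute and may change from line to line.

**Problem Statement.** Given masks $p_1,\dots,p_R\in\mathbb C^N$, compressive phase retrieval (CPR) asks for $x$, up to a factor in $\mathbb T$, from some of the values $|\mathcal F(p_s\odot x)[l]|$. We compare two ways of sampling.

With *independent frequencies*, $l_1,\dots,l_m$ are independent and uniform, and the data are
$$b_{s,i}=|\mathcal F(p_s\odot x)[l_i]|^2,\qquad s\le R,\ i\le m. \tag{1}$$
In a general *design*, we choose a list of $M$ pairs $(s_i,l_i)$, possibly with repetitions, and receive the *readings*
$$b_i=|\mathcal F(p_{s_i}\odot x)[l_i]|+e_i,\qquad i\le M, \tag{2}$$
where $e\in\mathbb R^M$ is arbitrary noise. After taking square roots, this includes the noise model of [1].

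## 3. General Approach

The polarization identity
$$y\,\overline{y'}=\sum_{c\in\{\pm1,\pm i\}}c\,\Big|\frac{y+cy'}2\Big|^2 \tag{3}$$
turns intensities into relative phases. By modulating a mask, one can compare frequency $l$ with $l+\lambda$. Few masks provide only few shifts $\lambda$, and these are unlikely to link independent frequencies.

Section 4 shows that no other use of the masks helps low-degree polynomials. Tverberg's theorem supplies many disjoint blocks of pixels that all produce exactly the same covariance across the masks. A signal assembled from such blocks imitates Gaussian speckle.

Section 5 links the frequencies deliberately. A sum of a few random shifts is uniform enough for compressive sensing, and any two such sums are joined by a short walk using the same shifts. We can therefore recover the phases first and the sparse signal second, as in [1].

## 4. CPR – Independent Frequencies

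Put $u_n=(p_1[n],\dots,p_R[n])^{\mathrm T}$. We assume $u_n\neq0$ for all $n$, since otherwise some pixel is invisible. For a positive semidefinite $R\times R$ matrix $\Sigma$, *speckle* is the random array $b^\circ_{s,i}=|g_i[s]|^2$, where $g_1,\dots,g_m$ are independent circular Gaussian vectors with covariance $\Sigma$.

**Theorem 1.** *Fix any $R$ such masks, and let $k\ge R^2$ and $N\ge16k^6$. There are a random $k$-sparse signal $x$ and a matrix $\Sigma\ne0$, depending only on the masks and $k$, with the following property. Let $D\ge1$, $0<\delta<1$ and*
$$1\le m\le 2^{-22}\,\delta^3\,\frac{k^2}{(RD)^{16}}. \tag{4}$$
*With probability at least $1-\delta$ over the independent frequencies, every polynomial $f$ of degree at most $D$ in the data (1) satisfies*
$$|\mathbb Ef(b)-\mathbb Ef(b^\circ)|\le\delta\sqrt{\operatorname{Var}f(b^\circ)}.$$
*The frequencies are held fixed in these expectations, and $f$ may depend on them arbitrarily.*

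*Remark.* A decoder for all $k$-sparse signals distinguishes $b$ from $b^\circ$ without error once $m>2k$: one checks whether its output is $k$-sparse and fits the data. Speckle almost surely has no such fit. Indeed, $m$ of its coordinates have a joint density, while the fitting data lie in finitely many polynomial images of $\mathbb R^{2k}$.

*Remark.* Failure of polynomials of polylogarithmic degree is standard evidence of computational hardness [13]. It is not a proof, and lattice methods defeat such predictions in some noiseless problems [18]. The bound persists if the same independent additive noise law, with finite moments, is applied to both data sets. To see this, apply the theorem to the average of $f$ over the noise.

*Proof.* **Step 1: the signal.** Take an odd prime $p$ between $k^3$ and $2k^3$; note that (4) forces $k\ge2$. The integers $2pj+(j^2\bmod p)$, $0\le j<p$, form a Sidon set [19]: different ordered pairs of distinct elements have different differences. They lie in $[0,8k^6)$, so this remains true in $\mathbb Z_N$. We use only these pixels.

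Put $\kappa=\lfloor k/R^2\rfloor$ and $P=\kappa k^2$. The matrices $u_nu_n^*/\|u_n\|^2$ lie in a real affine space of dimension $R^2-1$, and we have at least $R^2P$ of them. Tverberg's theorem [20] says that $(d+1)(P-1)+1$ points of $\mathbb R^d$ can be split into $P$ parts whose convex hulls share a point. Call this point $\Sigma$. By Carathéodory's theorem we obtain $P$ disjoint *blocks* $B$, each of at most $R^2$ pixels, and weights $w_n>0$ with
$$\sum_{n\in B}w_n^2\,u_nu_n^*=\Sigma\qquad\text{for every block }B.$$
Write $\Sigma=TT^*$ with $T$ of full column rank. All these $u_n$ lie in the range of $T$. Hence $w_nu_n=Ta_n$ for vectors $a_n$ of dimension at most $R$, and
$$\sum_{n\in B}a_na_n^*=I. \tag{5}$$
In particular, $|a_n[s]|\le1$ and $\sum_{n\in B}|a_n[s]|\le R$.

Split the blocks into $\kappa$ groups of size $k^2$. Choose a uniform block $B_j$ from each group and uniform phases $\theta_n\in\mathbb T$, all independently. Set $x[n]=w_n\theta_n/\sqrt\kappa$ on the chosen blocks and $x[n]=0$ elsewhere. Then $x$ is $k$-sparse. Its $R$ masked Fourier values at $l$ form the vector $Tv(l)$, where
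$$v(l)=\kappa^{-1/2}\sum_{j=1}^\kappa Y_j(l),\qquad Y_j(l)=\sum_{n\in B_j}\theta_n\chi_l[n]\,a_n .$$
Speckle results from replacing the vectors $v_i=v(l_i)$ by independent standard complex Gaussians.

**Step 2: good frequencies.** We have $\mathbb E\,v(l)v(l')^*=\Gamma(l-l')$, where
$$\Gamma(l)=P^{-1}\sum_n\chi_l[n]\,a_na_n^*$$
and $n$ runs over all blocks. By (5), $\Gamma(0)=I$, and the squared coefficients of each entry of $\Gamma$ sum to at most $1/P$. For uniform $l$, the Sidon property gives $\mathbb E|\Gamma_{ss'}(l)|^4\le2/P^2$.

Call a pair $i\ne i'$ *good* if all entries of $\Gamma(l_i-l_{i'})$ have modulus at most $\kappa^{-1/2}$. By Markov's inequality, the event $\mathcal G$ that all pairs are good fails with probability at most $m^2R^2/k^4\le\delta/2$.

**Step 3: Hermite expansion.** Define the complex Hermite polynomials in $v=(v_1,\dots,v_m)$ by
$$\exp(y\cdot v+z\cdot\bar v-y\cdot z)=\sum_{\alpha,\beta}H_{\alpha\beta}(v)\frac{y^\alpha z^\beta}{\alpha!\,\beta!}. \tag{6}$$
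They are orthogonal under the standard Gaussian law, with squared norms $\alpha!\beta!\ge1$.

As a function of $v$, the polynomial $f$ has degree at most $2D$ and is invariant under a phase rotation of each $v_i$. Its expansion therefore contains only terms with $|\alpha_i|=|\beta_i|=:d_i$ for all $i$, and $\sum_id_i\le D$. By Cauchy–Schwarz,
$$|\mathbb Ef(b)-\mathbb Ef(b^\circ)|^2\le A\cdot\operatorname{Var}f(b^\circ),\qquad A=\sum|\mathbb E_xH_{\alpha\beta}(v)|^2, \tag{7}$$
where the sum is over the nonconstant terms of this kind.

Fix one term. Put $\mathcal I=\{i:d_i=1\}$, $\mathcal J=\{i:d_i\ge2\}$, $t=|\mathcal I|$ and $h=\sum_{i\in\mathcal J}d_i$. The term factors as $W\prod_{i\in\mathcal I}H_i$, where $W$ involves only the $v_i$ with $i\in\mathcal J$. For suitable $s,s'$ depending on $i$,
$$H_i=v_i[s]\overline{v_i[s']}-\delta_{ss'}=\frac1\kappa\sum_{\substack{n,n'\in\operatorname{supp}x\\ n\ne n'}}a_n[s]\overline{a_{n'}[s']}\;\theta_n\bar\theta_{n'}\,\chi_{l_i}[n-n']. \tag{8}$$
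The terms with $n=n'$ cancel exactly, because of (5).

**Step 4: the factor $W$.** Suppose that all pairs in $\mathcal J$ are good. Condition on the chosen blocks and their phases in any set of at most $2D$ groups, and write $\mathbb E'$ for the conditional expectation. We claim that
$$|\mathbb E'W|^2\le\rho^h,\qquad\rho=256D^8R^4/\kappa. \tag{9}$$

The leading monomial of $W$ has $2h$ factors, each a coordinate of some $v_i$ or its conjugate. Take $\mathbb E'$ in (6) and differentiate at zero. This expresses $\mathbb E'W$ as a sum, over the partitions of these $2h$ factors, of products $\prod_Xc(X)$ over the parts $X$. Here $c(X)$ is the conditional joint cumulant of $X$, except that $1$ is subtracted if $X$ consists of one coordinate and its own conjugate. Cumulants add over the independent groups, and $|Y_j(l)[s]|\le R$.

* If $|X|=1$, only the conditioned groups contribute, so $|c(X)|\le2DR\kappa^{-1/2}$.
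* If $|X|=2$, the cumulant vanishes unless exactly one factor is conjugated. In that case it differs from an entry of $\Gamma(l_i-l_{i'})$ by at most $2D/\kappa$. Using $\Gamma(0)=I$ for $i=i'$ and goodness otherwise, we get $|c(X)|\le3D\kappa^{-1/2}$.
* If $|X|\ge3$ is odd, then $c(X)=0$ by symmetry.
* If $|X|=a\ge4$, the formula for a cumulant in terms of moments has absolute coefficients summing to at most $a^a$. Thus $|c(X)|\le(aR)^a\kappa^{1-a/2}$.

In every case $|c(X)|\le(2DR\kappa^{-1/4})^{|X|}$. There are at most $(2D)^{2h}$ partitions, and (9) follows.

**Step 5: the factors $H_i$.** Keep the frequencies in $\mathcal J$ fixed and good. Inserting (8) writes $\mathbb E_xH_{\alpha\beta}$ as a trigonometric polynomial in $(l_i)_{i\in\mathcal I}$, with one term for each tuple $(n_i\neq n_i')_{i\in\mathcal I}$. By the Sidon property, different tuples give different characters.

Consider a tuple that meets exactly $b\le2D$ blocks. The probability that all of them are chosen is at most $k^{-2b}$. By (9), its coefficient has modulus at most $\kappa^{-t}k^{-2b}\rho^{h/2}$. There are at most $P^b(2DR^2)^{2t}$ such tuples, and $P/k^4\le1/2$. For $t\ge1$, Parseval's identity gives
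$$\mathbb E_{(l_i)_{i\in\mathcal I}}|\mathbb E_xH_{\alpha\beta}|^2\le\Big(\frac{2DR^2}{\kappa}\Big)^{2t}\rho^h\sum_{b\ge1}2^{-b}\le\rho^{2t+h}.$$
For $t=0$, the final bound is (9).

**Step 6: summation.** For each $i$, at most $R^{2d}$ pairs $(\alpha_i,\beta_i)$ have $d_i=d$. Since $\kappa\ge k/(2R^2)$, condition (4) gives $m(R^2\rho)^2\le\delta^3/16$. Therefore
$$\mathbb E[A\,1_{\mathcal G}]\le\Big(1+R^2\rho^2+\sum_{d\ge2}(R^2\rho)^d\Big)^m-1\le e^{3m(R^2\rho)^2}-1\le\delta^3/2 .$$
By Markov's inequality and Step 2, $A\le\delta^2$ with probability at least $1-\delta$. Now use (7). ∎

## 5. CPR – Connected Frequencies

Fix an integer $q\ge2$, which trades masks against readings, and put
$$\Lambda=(1+\log_qk)(1+\log_q\log N).$$
Let $\gamma=10^{-4}$. Fix a degree $\Delta$ such that, for every large even $L$, there is a $\Delta$-regular graph on $L$ vertices whose nontrivial adjacency eigenvalues have modulus at most $\Delta/20$ [21]. Small absolute constants $\eta_0,c_1$ and large ones $C_0,C_1,C_2$ will be chosen in this order. Set
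$$k'=C_0k,\qquad K=\min(N,3k'),\qquad r=\lceil\log_qK\rceil+2 .$$
Let $p$ be the least positive integer such that, with $\ell=(2r+1)p+2r$,
$$S:=q^p\ge C_1\big(q^2+\ell^4\log(2K)\big)\log(N\ell). \tag{10}$$
The right side is at most $Cq^2p^5\log^6N$, and $p^5\le Cq^{p/2}$. Hence $p\le C(1+\log_q\log N)$ and $\ell\le C\Lambda$. By minimality, $S\le Cq^3\Lambda^4\log(2k)\log N$.

**Rows.** A *label* is a string $s\in\{1,\dots,q\}^p$. For each label, draw a shift $\lambda_s\in\mathbb Z_N$ and a phase mask $d_s\in\mathbb T^N$, all independently and uniformly. A *row* is a pair $v=(s,l)$. Its value is $y_v(x)=\mathcal F(d_s\odot x)[l]$.

There are two ways to move between rows. A *switch* from $s$ to $s'$ keeps the frequency and takes $p$ steps, through the consecutive length-$p$ substrings of the concatenation $ss'$. A *shift* is a single step from $(s,l)$ to $(s,l\pm\lambda_s)$.

**Hubs and walks.** Take a graph as above, with edge set $E$ and with $L=2\lceil C_2\ell^4K\log(eN/K)\rceil$ vertices, called *hubs*. Each hub $u$ draws independent uniform labels $s_0,\dots,s_r$. It is identified with the row $(s_0,\lambda_{s_1}+\dots+\lambda_{s_r})$.

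Each edge $uu'$, oriented arbitrarily, receives the following walk of $\ell$ steps from $u$ to $u'$. For $j=1,\dots,r$, switch to $s'_j$ and add $\lambda_{s'_j}$. Then, for $j=1,\dots,r$, switch to $s_j$ and subtract $\lambda_{s_j}$. Finally, switch to $s_0'$.

**Readings.** For each row $(s,l)$ of each walk, we take the *plain* reading with mask $d_s$ at frequency $l$. For each step from $(s,l)$ to $(s',l')$, we take four readings at frequency $l$, with the masks
$$\tfrac12\big(d_s+c\,d_{s'}\odot\chi_{l'-l}\big),\qquad c\in\{\pm1,\pm i\}.$$
These measure the four moduli in (3). There are at most $qS+2S$ types of steps. So we use at most $9qS$ masks, all bounded by one, and $M=|E|(5\ell+1)$ readings. Let $b_u$ denote one plain reading of hub $u$.

**Recovery algorithm.**

1. *Pruning.* Score each edge by the smallest plain reading on its walk. Delete the $\lceil\gamma|E|\rceil$ edges of lowest score, and all edges at the $\lceil\gamma L\rceil$ hubs with largest $|b_u|$. While some hub has lost more than $\Delta/10$ edges, remove it with its edges. Call the result $(U,E')$.
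2. *Phase retrieval.* Evaluate (3) with the four readings of each step. Let $\rho_{uu'}$ be the product of the signs of these numbers along the walk. By power iteration, approximately minimize
$$Q(f)=\sum_{uu'\in E'}|f_u-\rho_{uu'}f_{u'}|^2\quad\text{subject to}\quad\|f\|^2=|U| .$$
Put $\tilde y_u=b_u\operatorname{sgn}f_u$.
3. *Sparse recovery.* Define
$$G(z)=\frac1L\sum_{u\in U}|y_u(z)-\tilde y_u|,\qquad g(z)=\frac1L\sum_{u=(s,l)\in U}\operatorname{sgn}\big(y_u(z)-\tilde y_u\big)\,\overline{d_s\odot\chi_l}.$$
Start at $z=0$. Repeatedly replace $z$ by the vector that keeps the $k'$ largest entries of $z-G(z)g(z)/8$. After $\lceil C\log(2/\tau)\rceil$ rounds, return the iterate $\tilde x$ with smallest $G$.

**Theorem 2.** *Let $1\le k\le N$ and $q\ge2$. The design above has*
$$R\le Cq^4\Lambda^4\log(2k)\log N,\qquad M\le C\Lambda^5k\log(eN/k).$$
*With probability at least $0.9$, it has the following property. For all $x\in\mathbb C^N$, all noise vectors $e$ in (2), and all $0<\tau<1$,*
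$$\operatorname{dist}(\tilde x,x)\le C\Lambda^2\Big(\frac{\sigma_k(x)}{\sqrt k}+\frac{\|e\|}{\sqrt M}\Big)+\tau\|x\|.$$
*The algorithm can be run deterministically in polynomial time. With a random start in stage 2, it takes $O(SN\log N\log(2/\tau))$ arithmetic operations and fails with probability at most $1/N$ on each input.*

*Remark.* For $q=\lceil(k\log N)^{\varepsilon/5}\rceil$ we have $\Lambda\le(1+5/\varepsilon)^2$, which gives the statement in the abstract. For $q=2$, both $R$ and $\Lambda$ are polylogarithmic in $N$.

*Remark.* A standard volume argument shows that the number of readings is optimal. Suppose that the masks are bounded by one and that $\operatorname{dist}(\tilde x,x)\le B\|e\|/\sqrt M$ for all $k$-sparse $x$. For $k<N$ there are $(N/4k)^{k/2}$ supports of size $k$ with overlaps below $k/2$ [23, Lemma 10.12]. On each support, averaging over signs gives a vector with entries $\pm k^{-1/2}$ whose data have norm at most $\sqrt M$. These data are $\sqrt M/B$-separated, so $(1+2B)^M\ge(N/4k)^{k/2}$. The data of the $N$ unit impulses lie in an $R$-dimensional space, so likewise $(1+2B)^R\ge N$.

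### 5.1 Few rows have small values

Call a distribution of rows $(s,l)$ *admissible* if $s$ is uniform and $|\mathbb E[\chi_l[n]\mid s]|\le1/K$ for all $s$ and all $n\neq0$. Expanding the square then gives
$$\mathbb E\big[|\mathcal Fz[l]|^2\mid s\big]\le\|z\|^2+\|z\|_1^2/K\le2\|z\|^2\qquad\text{for $K$-sparse }z. \tag{11}$$
Let $\varphi_\eta(w)=\exp(-|w|^2/\eta^2)$. This function is $1/\eta$-Lipschitz, and $1_{\{|w|\le\eta\}}\le3\varphi_\eta(w)$.

**Lemma 1.** *Fix an admissible distribution $\nu$ and $0<\eta\le1/2$, with $S\ge\eta^{-4}\log(2K)\log(N/\eta)$. With probability at least $0.99$ over the masks, every $K$-sparse unit vector $x$ satisfies $\mathbb E_{v\sim\nu}\,\varphi_\eta(y_v(x))\le C\eta$.*

*Proof.* Put $\Psi(z)=\mathbb E_{v\sim\nu}\exp(i\operatorname{Re}y_v(z))$. Its mean over the masks is $J(z)=\prod_nJ_0(|z[n]|)$, where $J_0$ is the Bessel function. We first show that, with probability at least $0.99$,
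$$|\Psi(z)-J(z)|\le C\eta^2\|z\|+4\eta\qquad\text{for all $K$-sparse $z$ with }\|z\|\le\eta^{-2}. \tag{12}$$
Round the real and imaginary parts of $z$ toward zero, to multiples of $\eta/\sqrt K$. By (11), this changes each of $\Psi$ and $J$ by at most $2\eta$. We may thus assume that $z$ lies on this grid.

Let $w,w'$ be $K$-sparse with disjoint supports. Given the mask entries outside $\operatorname{supp}w'$, the mean of $\Psi(w+w')$ is $\Psi(w)J(w')$. By (11), $\Psi(w+w')$ is a $\sqrt{2/S}\,\|w'\|_\infty$-Lipschitz function of the remaining entries. A uniform phase is a Lipschitz image of a Gaussian variable, so Gaussian concentration gives
$$\mathbb P\big(|\Psi(w+w')-\Psi(w)J(w')|>t\|w'\|_\infty\big)\le4e^{-cSt^2}.$$
There are at most $(N/\eta)^{C2^j}$ pairs of grid vectors with norm at most $\eta^{-2}$ and at most $2^j$ nonzero entries each. By a union bound, with probability $0.99$, all these pairs with disjoint supports satisfy, for every $j\le\log_2K$,
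$$|\Psi(w+w')-\Psi(w)J(w')|\le C\,2^{j/2}\|w'\|_\infty\sqrt{\log(N/\eta)/S}. \tag{13}$$

Order the entries of $z$ by decreasing modulus. Let $z_j$ contain those with ranks in $[2^j,2^{j+1})$, and let $z_{<j}$, $z_{\le j}$, $z_{>j}$ be the corresponding sums. Since $J$ is multiplicative over disjoint supports,
$$\Psi(z)-J(z)=\sum_jJ(z_{>j})\big[\Psi(z_{\le j})-\Psi(z_{<j})J(z_j)\big].$$
We have $|J|\le1$ and $\sum_j2^j\|z_j\|_\infty^2\le2\|z\|^2$. By (13) and Cauchy–Schwarz, the sum is at most $C\|z\|\sqrt{\log(2K)\log(N/\eta)/S}$. This proves (12).

Let $\zeta$ be circular Gaussian with $\mathbb E|\zeta|^2=4/\eta^2$, so that $\varphi_\eta(w)=\mathbb E\exp(i\operatorname{Re}(\zeta w))$. Then $\mathbb E|\zeta|\le2/\eta$ and $\mathbb P(|\zeta|>\eta^{-2})\le2\eta$. Averaging (12) over $z=\zeta x$ yields
$$\mathbb E_\nu\varphi_\eta(y_v(x))\le\mathbb EJ(\zeta x)+C\eta .$$
It remains to bound $\mathbb EJ(\zeta x)=\mathbb E\varphi_\eta(\sum_n\theta_nx[n])$, where the $\theta_n$ are independent uniform phases.

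If some $|x[n]|^2\ge1/2$, condition on the other phases. The expectation is at most the average of $\exp(-\sin^2t/(2\eta^2))$ over $t\in[0,2\pi]$, which is at most $C\eta$.

Otherwise, use $|J_0(t)|\le(1+ct^2)^{-1/4}$. This follows from $J_0(t)=1-t^2/4+O(t^4)$ near zero, $|J_0(t)|<1$ for $t>0$, and $J_0(t)=O(t^{-1/2})$. Concavity of the logarithm now gives $|J(\zeta x)|\le(1+c|\zeta|^2/2)^{-1/2}$. Since $\mathbb E|\zeta|^{-1}\le\eta$, the bound follows. ∎

From now on, $\eta=c_1/\ell$.

**Lemma 2.** *With probability at least $0.9$, all $K$-sparse $z\ne0$ satisfy:*

* (A) *The average of $|y_v(z)|$ over the hubs is at most $2\|z\|$. So is its average over all rows of all walks.*
* (B) *At most $L/4$ hubs have $|y_u(z)|\le\eta_0\|z\|$.*
* (C) *At most $\gamma|E|/2$ walks contain a row with $|y_v(z)|\le\eta\|z\|$.*

*Proof.* By Hoeffding's inequality, $|S^{-1}\sum_s\chi_{\lambda_s}[n]|\le1/q$ for all $n\ne0$, except with probability $4Ne^{-S/(4q^2)}\le0.01$. Fix such shifts.

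Consider the row at a given position of a walk. Its label is uniform and is determined by at most two of the labels drawn by the end hubs. Its frequency is a sum of at least $r$ shifts, indexed by different draws. Given those two labels, at least $r-2$ of the summands remain independent. Since $q^{-(r-2)}\le1/K$, the row has an admissible distribution. The mixture over all positions is admissible too.

Apply Lemma 1 to the hub distribution with $\eta_0$, and to this mixture with $\eta$. Condition (10) permits this. For small $\eta_0$ and $c_1$, we obtain the following bounds for each unit $z$, in expectation over the hub labels. The averages in (A) are at most $\sqrt2$, by (11). The sum of $3\varphi_{\eta_0}(y_u(z))$ over the hubs is at most $L/8$. The sum of $3\varphi_\eta(y_v(z))$ over all rows of all walks is at most $\gamma|E|/4$.

To control deviations, consider at most $L$ independent rows $v_i=(s_i,l_i)$ and a $1$-Lipschitz $\psi:\mathbb C\to\mathbb R$. Let all $\epsilon$'s denote independent random signs. The vector contraction inequality [22] states that
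$$\mathbb E\sup_z\sum_i\epsilon_i\psi(y_{v_i}(z))\le\sqrt2\,\mathbb E\sup_z\sum_i\big(\epsilon_i'\operatorname{Re}y_{v_i}(z)+\epsilon_i''\operatorname{Im}y_{v_i}(z)\big).$$
Here $z$ ranges over the $K$-sparse unit vectors. Together with symmetrization, this gives
$$\mathbb E\sup_z\sum_i\big(\psi(y_{v_i}(z))-\mathbb E\psi(y_{v_i}(z))\big)\le3\,\mathbb E\max_{|T|=K}\|Z_T\|\le C\sqrt{LK\log(eN/K)}, \tag{14}$$
where $Z=\sum_i(\epsilon'_i-\sqrt{-1}\,\epsilon_i'')\,d_{s_i}\odot\chi_{l_i}$. The last inequality follows from Jensen's inequality, because
$$e^{\|Z_T\|^2/(CLK)}\le\frac1K\sum_ne^{|Z[n]|^2/(CL)}$$
and each summand has mean at most $2$.

The hubs are independent. The edges split into at most $2\Delta$ matchings, so the rows of all walks split into at most $2\Delta(\ell+1)$ families of independent rows. Sum (14) over these families. For (C), the expected largest deviation is at most $C\ell\eta^{-1}\sqrt{LK\log(eN/K)}$, which is at most $\gamma|E|/400$ when $C_2$ is large. In the same way, the three deviations for (A) and (B) have means below one hundredth of the available margins. Markov's inequality finishes the proof, with total failure probability at most $0.07$. ∎

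### 5.2 The three stages

**Lemma 3.** *Delete any set of at most $2\gamma\Delta L$ edges, and then remove hubs as in stage 1. The result satisfies $|U|\ge0.98L$ and*
$$\sum_{uu'\in E'}|f_u-f_{u'}|^2\ge\tfrac34\Delta\,\|f-\operatorname{mean}f\|^2\qquad(f\in\mathbb C^U). \tag{15}$$

*Proof.* Suppose that $w=\lceil L/50\rceil$ hubs get removed. By the eigenvalue bound, the first $w$ of them span at most $\frac12\Delta w(w/L+1/20)\le0.04\Delta w$ edges. Counting the edges that they had lost when removed gives $0.1\Delta w<4\gamma\Delta L+0.04\Delta w$, which is false.

For (15), let $f$ have mean zero. The degrees contribute at least $0.9\Delta\|f\|^2$. The original adjacency form of $f$, extended by zero, is at most $0.05\Delta\|f\|^2$. The deleted edges inside $U$ change that form by at most $0.1\Delta\|f\|^2$. ∎

**Lemma 4.** *Let $\omega\in\mathbb T^U$ and $\|f\|^2=|U|$. Then some $c\in\mathbb T$ satisfies*
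$$\|\operatorname{sgn}f-c\omega\|+\|f-c\omega\|\le C\big(\sqrt{Q(f)}+\sqrt{Q(\omega)}\big).$$

*Proof.* We have $\big||f_u|-|f_{u'}|\big|\le|f_u-\rho_{uu'}f_{u'}|$. By (15), $|f|$ is within $C\sqrt{Q(f)}$ of a nonnegative constant vector. Comparing norms, we may take this constant to be $1$. Thus $f'=\operatorname{sgn}f$ satisfies $\|f-f'\|\le C\sqrt{Q(f)}$. Since $\sqrt Q$ is a seminorm bounded by $\sqrt{2\Delta}\,\|\cdot\|$, also $Q(f')\le CQ(f)$. Next,
$$|f'_u\bar\omega_u-f'_{u'}\bar\omega_{u'}|\le|f'_u-\rho_{uu'}f'_{u'}|+|\omega_u-\rho_{uu'}\omega_{u'}|.$$
By (15), $f'\odot\bar\omega$ is within the claimed distance of a constant vector. Comparing norms again, we may take the constant in $\mathbb T$. ∎

**Lemma 5.** *Assume (A), (B) and $|U|\ge0.98L$. For any $\tilde y$ and any $2k$-sparse $w$, stage 3 gives $\|\tilde x-w\|\le CG(w)+\tau\|w\|$.*

*Proof.* Put $\alpha=\eta_0/2$. By (A) and (B), every $k'$-sparse $z$ satisfies
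$$\alpha\|z-w\|-G(w)\le G(z)\le2\|z-w\|+G(w). \tag{16}$$
The vector $g=g(z)$ satisfies $\operatorname{Re}\langle z-w,g\rangle\ge G(z)-G(w)$. By (A), $\|g_T\|\le2$ whenever $|T|\le K$.

Let $a=z-G(z)g/8$. Let $I$ index its $k'$ largest entries, so that the next iterate is $a_I$. Put $W=\operatorname{supp}w$ and $T=I\cup W\cup\operatorname{supp}z$. If $G(z)\ge4G(w)$, then $G(z)\ge0.8\alpha\|z-w\|$, and expanding the square gives
$$\|(a-w)_T\|^2\le\|z-w\|^2-G(z)^2/8\le(1-0.08\alpha^2)\|z-w\|^2 .$$
By the choice of $I$, we have $\|a_{W\setminus I}\|^2\le\frac{2k}{k'-2k}\|a_{I\setminus W}\|^2$. Hence
$$\|a_I-w\|\le\|(a-w)_{I\cup W}\|+\|a_{W\setminus I}\|\le\Big(1+\sqrt{2/(C_0-2)}\Big)\|(a-w)_T\| .$$
For large $C_0$, such a round contracts $\|z-w\|$ by an absolute factor less than one. So either some iterate has $G(z)\le4G(w)$, or the last one has $G(z)\le G(w)+\alpha\tau\|w\|$. In both cases, the left side of (16) at $z=\tilde x$ gives the claim. ∎

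*Proof of Theorem 2.* The bounds on $R$ and $M$ follow from the construction. Assume (A)–(C). Lemma 3 applies to stage 1 whatever the data are.

Put $\sigma=\sigma_k(x)/\sqrt k$ and $\epsilon=\|e\|/\sqrt M$. Let $h$ keep the $2k$ largest entries of $x$. Split $x-h$ into consecutive groups of $k$ entries, in decreasing order. The Euclidean norm of each group is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding $k$ entries of $x$. So these norms sum to at most $\sigma$. Thus $\|x-h\|\le\sigma$, and both averages of $|y_v(x-h)|$ in (A) are at most $2\sigma$. In particular,
$$\frac1L\sum_u|b_u|\le2\|h\|+2\sigma+C\sqrt\ell\,\epsilon. \tag{17}$$

Let $c_2$ be a small constant. If $c_2\|h\|\le\ell^2(\sigma+\epsilon)$, then Lemma 5 with $w=0$ and (17) give $\|\tilde x\|+\|x\|\le C\ell^2(\sigma+\epsilon)$, and we are done. So assume $\ell^2(\sigma+\epsilon)<c_2\|h\|$, and set $\vartheta=\eta\|h\|/4$.

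*Stage 1.* By (C), at most $\gamma|E|/2$ walks have a row with $|y_v(h)|\le4\vartheta$. On any other walk, a plain reading below $2\vartheta$ requires $|y_v(x-h)|+|e_v|>2\vartheta$. Summed over all rows, these quantities are at most $C\ell|E|(\sigma+\epsilon)$. For small $c_2$, this affects at most $\gamma|E|/2$ further walks. Hence all plain readings on the surviving walks are at least $2\vartheta$. Also, (17) and the pruning give $|b_u|\le C\|h\|$ on $U$.

*Stage 2.* Let $\omega_u=\operatorname{sgn}y_u(x)$. For a surviving edge, let $n_{uu'}$ be the sum of $|e_i|$ over the readings of its walk. We claim that
$$|\rho_{uu'}-\omega_u\bar\omega_{u'}|\le6n_{uu'}/\vartheta .$$
This is trivial if $n_{uu'}\ge\vartheta$. Otherwise all rows of the walk have $|y_v(x)|\ge\vartheta$. A step whose four readings have total absolute noise $t$ then evaluates (3) with relative error at most $2t/\vartheta+t^2/\vartheta^2\le3t/\vartheta$. Its sign has error at most $6t/\vartheta$. The true signs multiply to $\omega_u\bar\omega_{u'}$, which proves the claim.

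By Cauchy–Schwarz,
$$\sqrt{Q(\omega)/L}\le C\ell\epsilon/\vartheta\le C\ell^2\epsilon/\|h\|\le Cc_2 .$$
By Lemma 4, two orthogonal vectors cannot both have a small Rayleigh quotient for $Q$. So, for small $c_2$, the two lowest eigenvalues of $Q$ differ by an absolute constant.

Consequently, $O(\log(N/\tau))$ power iterations with $2\Delta I-Q$ give $Q(f)\le Q(\omega)+\tau^2L$. A Gaussian start achieves this with probability at least $1-1/N$. Alternatively, try every coordinate vector as a start and keep the best result. Lemma 4 now yields $c\in\mathbb T$ with
$$\|\operatorname{sgn}f-c\omega\|/\sqrt L\le C\big(\ell^2\epsilon/\|h\|+\tau\big).$$

*Stage 3.* For $u\in U$,
$$|\tilde y_u-y_u(ch)|\le|b_u|\,|\operatorname{sgn}f_u-c\omega_u|+|e_u|+|y_u(x-h)| .$$
Averaging gives $G(ch)\le C(\ell^2\epsilon+\sigma+\tau\|h\|)$. Lemma 5 with $w=ch$ proves the error bound, after $\tau$ is rescaled by a constant.

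Each round of stage 3 needs $2S$ FFTs and $O(L+SN)$ further operations. The first two stages need $O(M+L\log(N/\tau))$ operations. By (10), $L\le CSN$ and $M\le CSN\log N$, so the stated cost follows. ∎

## 6. CPR – The Gap Between $k$ and $k^2$

We return to independent frequencies. The masks just constructed show that Theorem 1 does not reflect a lack of information, and that its exponent cannot be raised.

**Theorem 3.** *Take the masks of a design from Section 5 with $q=2$ that satisfies (A)–(C). Consider the noiseless data (1) at $m$ independent frequencies. Each of the following holds with probability at least $1-1/N$.*

1. *If $m\ge C\Lambda k\log N$, the data determine every $k$-sparse signal among the $k$-sparse signals, up to a global phase.*
2. *If $m\ge Ck^2\log^4N$, every $k$-sparse signal can be recovered to relative accuracy $\tau$ in time polynomial in $N$, $m$ and $\log(1/\tau)$.*

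*Proof.* (1) Let $x,x'$ be $k$-sparse with $\operatorname{dist}(x,x')>0$, and say $x\ne0$. We claim that their noiseless readings in the design differ on more than $\gamma|E|/2$ walks.

Suppose not. Delete these walks, and also those on which some $y_v(x)$ vanishes. By (C), at most $\gamma|E|$ edges are deleted. Lemma 3 leaves a connected graph on at least $0.98L$ hubs. By (3), $y_v(x')/y_v(x)$ is a constant of modulus one along each remaining walk. So $y_u(x'-cx)=0$ on $U$ for a single $c\in\mathbb T$. This contradicts (B) and proves the claim.

Let $\Omega$ be the set of frequencies at which some mask distinguishes $x$ from $x'$. Multiplying both signals by $\chi_t$ translates all intensity patterns by $t$. Apply the claim to these pairs and average over $t\in\mathbb Z_N$. This gives
$$|\Omega|/N\ge\frac{\gamma}{2(5\ell+1)}\ge c/\Lambda .$$

For fixed supports, $\Omega$ is determined by which of $N$ real polynomials vanish, namely the sums over the masks of the squared intensity differences. These have degree at most $4$ in $4k$ real variables. A list of $N$ polynomials of degree at most $d$ in $n$ variables has at most $\binom{Nd+n}{n}$ zero patterns [24]. Hence at most $N^{2k}(8N)^{4k}$ sets $\Omega$ occur. Each is missed by all $m$ frequencies with probability at most $e^{-cm/\Lambda}$. A union bound proves the first statement.

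(2) The pattern $|\mathcal F(p_s\odot x)|^2$ is the Fourier transform of the autocorrelation of $p_s\odot x$, which is $k^2$-sparse. With probability at least $1-1/N$, basis pursuit recovers all $t$-sparse vectors from $Ct\log^4N$ independent uniform Fourier samples [23, Theorems 12.31 and 6.9]. Taking $t=\min(k^2,N)$, we can compute all $R$ complete patterns to any required accuracy. They contain the readings of the design, and Theorem 2 applies. ∎

## 7. Discussion – Outlook

Let $k=N^a$ with $0<a<1/6$, and allow polylogarithmically many masks. With independent frequencies, uniqueness holds from $k^{1+o(1)}$ samples. Efficient recovery of all signals is available at $k^{2+o(1)}$ samples, and no choice of masks lets polynomials of polylogarithmic degree solve the associated test with $k^{2-\Omega(1)}$. In this sense the promise $x[1]\ne0$ in [1] is worth a factor of $k$. Sampling along walks gains the same factor without any promise.

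The hard signals of Theorem 1 depend on the masks. The theorem therefore concerns guarantees for all signals, and says nothing about a signal fixed before the masks are drawn. It would be interesting to extend it up to $k\approx\sqrt N$ and to find the right dependence on $R$. It also remains open whether $O(\log N)$ masks, $O(k\log(eN/k))$ readings and an absolute stability constant can be achieved together, for all signals, by an efficient algorithm.
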